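\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\QED}{\hfill$\mathcal{QED}$.\medskip}

\begin{document}

\title{Symmetrization in dimension $p$ requires only\\ $\ln p$-wise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{x_t\}_{t=1}^n$ be centered random variables on $\mathbb{R}^p$, any $k$ of which are independent. We prove that if $k\ge K\ln(2p)$, then $\E\max_{1\le i\le p}|\sum_{t=1}^n x_{i,t}|$ lies within universal factors of its value under full independence. Only first moments are assumed. The sample size, the marginal laws and the dependence across coordinates are unrestricted. The lower factor is $1-\delta$ once $k\ge K_\delta\ln(2p)$. Consequently symmetrization and desymmetrization hold with no remainder, in a setting where the central limit theorem can fail. Both break down when $k=o(\ln p)$. We apply the result to block multipliers, and obtain a Nemirovski-type maximal moment inequality with no remainder.
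\end{abstract}

\section{Introduction}

Let $x_t=[x_{i,t}]_{i=1}^p$, $t=1,\dots,n$, be integrable centered random variables on $\mathbb{R}^p$, and let $\{\varepsilon_t\}$ be iid Rademacher signs independent of them. If the $x_t$ are independent, inserting the signs changes $\E\max_i|\sum_t x_{i,t}|$ by a factor of at most two, whatever the dimension \cite[Lemma 2.3.6]{VW}. Hill \cite{Hill} carries this comparison over to dependent data by attaching one multiplier to each block of observations. The price is an additive remainder, governed by the Kolmogorov distances of the two maxima from a Gaussian maximum. The dimension, which plays no part in the classic argument, thereby decides whether symmetrization is available. This raises a question: \emph{in a given dimension $p$, how much of the joint law of the blocks does symmetrization use?}

We show that it is enough to inspect order $\ln p$ blocks at a time, and that fewer will not do. Call a sequence \emph{$k$-wise independent} if every subfamily with at most $k$ members is independent. There is a universal constant $K$ such that, whenever $\{x_t\}$ is $k$-wise independent with $k\ge K\ln(2p)$,
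\begin{equation}\label{main}
\frac1K\,\E\max_i\Big|\frac1n\sum_{t=1}^n\varepsilon_t x_{i,t}\Big|
\le \E\max_i\Big|\frac1n\sum_{t=1}^n x_{i,t}\Big|
\le K\,\E\max_i\Big|\frac1n\sum_{t=1}^n\varepsilon_t x_{i,t}\Big|.
\end{equation}
The $x_t$ may themselves be block sums. If $k=o(\ln p)$, neither inequality holds with any constant.

The hypothesis permits strong dependence. The whole sample can be a function of $O(k\ln n)$ random bits \cite{ABI}, and for every fixed $k$ there are bounded, stationary, ergodic, $k$-wise independent sequences that violate the central limit theorem \cite{BP}. Thus (\ref{main}) cannot be reached by coupling with an independent sample or by a Gaussian approximation. Nor can an observation be swapped with an independent copy, as in the classic proof.

We instead prove that both expectations in (\ref{main}) are comparable to their values under full independence. The harder half is the lower bound, where one must show that \emph{some} coordinate is large. We construct a polynomial of degree $O(\ln p)$ that nearly vanishes unless this is so. The maximizing coordinate is selected on a slightly perturbed sample, which makes the selection probabilities polynomials up to an exponentially small error. The selection is then checked on the unperturbed sample, one scale at a time, with an accuracy matched to the number of candidates at that scale.

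Earlier symmetrization results under dependence impose conditions on the full joint law, such as a Gaussian approximation \cite{Hill}, absolute regularity \cite{MR}, or weak interactions \cite{DDDJ}. Under $k$-wise independence, scalar sums are well understood \cite{DGJSV,PS,Sk}. A union bound over their moments controls the maximum from above, but it ignores cross-coordinate dependence and can lose an unbounded factor. For Rademacher sums a sharp upper bound follows by chaining from the theorem of Bednorz and Lata{\l}a \cite{BL}, and we do not claim that case as new.

The closest lower bounds come from pseudorandomness; see \cite{BGP} for an overview. These results preserve the probability of an event without moving its threshold, which is a stronger conclusion than ours, at a higher price. For an intersection of $p$ halfspaces, \cite{GOWZ} requires $k$ polynomial in $p$. The generator of \cite{OST} has polylogarithmic seed length but uses more than limited independence. For a disjunction of $p$ Boolean clauses, Bazzi \cite{Bazzi} requires $k$ of order $\ln^2p$. To our knowledge, a lower bound on the expected maximum with $k=O(\ln p)$ is new even for general Gaussian or Rademacher linear forms.

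Several ingredients are borrowed. The use of a polynomial that vanishes off an event is due to Bazzi \cite{Bazzi} and Razborov \cite{Razborov}. Noise is combined with limited independence in \cite{HLV}, although here it appears only in the proof. We also rely on the decomposition theorem of Bednorz and Martynek \cite{BM,Tal}, and on the theorem of Park and Pham \cite{PP} on selector processes.

Section \ref{sec:symm} gives the upper bound, the lower bound and their sharpness. Section \ref{sec:app} turns to blocks and a maximal moment inequality. The longer proofs are in the appendix.

Throughout, $\max_i$ ranges over the coordinates, $|v|_\infty:=\max_i|v_i|$, $\|\cdot\|_q$ is the $\mathcal{L}_q$-norm, and $a_+:=\max(a,0)$. The letters $K$ and $c$ denote positive universal constants that may change from line to line. A constant written $K_\delta$ or $K_q$ depends only on its subscript. Numbered constants $K_0,K_1,\dots$ keep their values.

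\section{Symmetrization}\label{sec:symm}

Let $\{x_t\}_{t=1}^n$ be integrable, centered and $k$-wise independent. Let $\{y_t\}_{t=1}^n$ be fully independent, with $y_t$ distributed as $x_t$. Define
\[
Z:=\Big|\sum_{t=1}^n x_t\Big|_\infty,\qquad
Z^*:=\Big|\sum_{t=1}^n \varepsilon_tx_t\Big|_\infty,\qquad
Z^\circ:=\Big|\sum_{t=1}^n y_t\Big|_\infty,\qquad M:=\E Z^\circ .
\]

\subsection{Limited independence: upper bound}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $q\ge1$ and $k\ge Kq\ln(2p)$. Then
\[
\|Z\|_q\le K_q\Big(M+\big\|\max_t|x_t|_\infty\big\|_q\Big).
\]
For $q=1$ we have $\E Z\le KM$.
\end{proposition}

\subsection{Limited independence: lower bound}

We first compare distribution functions.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\delta\in(0,1)$ and $k\ge K_\delta\ln(2p)$. Then
\[
\PP(Z\le z-\delta M)\le\PP(Z^\circ\le z)+\delta\qquad\text{for all }z\in\mathbb{R}.
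\]
\end{proposition}

With only first moments, $M$ may be carried by events of very small probability, which Proposition \ref{prop:lower} does not see. Treating those events separately gives the main result.

\begin{theorem}\label{th:main}
Let $\delta\in(0,1)$ and $k\ge K_\delta\ln(2p)$. Then
\[
(1-\delta)\,\E\max_i\Big|\sum_{t=1}^n y_{i,t}\Big|
\le\E\max_i\Big|\sum_{t=1}^n x_{i,t}\Big|
\le K\,\E\max_i\Big|\sum_{t=1}^n y_{i,t}\Big|.
\]
\end{theorem}

The sequence $\{\varepsilon_tx_t\}$ is also $k$-wise independent. Its fully independent version $\{\varepsilon_ty_t\}$ satisfies $M/2\le\E|\sum_t\varepsilon_ty_t|_\infty\le2M$ by classic symmetrization. Applying Theorem \ref{th:main} with $\delta=1/2$ to both sequences proves the following.

\begin{corollary}[Symmetrization: limited independence]\label{cor:symm}
If $k\ge K\ln(2p)$, then $\E Z$, $\E Z^*$ and $M$ are within universal factors of one another. In particular, (\ref{main}) holds.
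\end{corollary}

\begin{remark}
The comparison holds law by law, not merely in the worst case over a class of laws. It therefore retains any gain from cross-coordinate dependence, and every upper or lower estimate of $M$ transfers to $\E Z$.
\end{remark}

\begin{remark}
Any norm on $\mathbb{R}^d$ is within a factor two of a maximum of at most $5^d$ absolute linear forms. Hence $Kd$-wise independence gives symmetrization and desymmetrization for all norms on $\mathbb{R}^d$ at once.
\end{remark}

\subsection{Limited independence: sharpness}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $k\ge2$ and $\lambda:=\ln(p)/k\ge3$. In each case below there are $n$ and centered $k$-wise independent $x_1,\dots,x_n\in\{-1,1\}^p$, with $\E Z^*=M$, such that:

\noindent$a.$ $\E Z\ge c\,p^{1/(3k)}\,\E Z^*$.

\noindent$b.$ $\E Z^*\ge c\sqrt{\lambda/\ln\lambda}\;\E Z$.
\end{proposition}

Thus each inequality in (\ref{main}), and each in Theorem \ref{th:main}, requires $k$ of order $\ln p$.

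\section{Application: maximal moment inequality}\label{sec:app}

We now use the blocks of \cite{Hill}. Write $n=\mathcal{N}_nb_n$ and
\[
\bar x_{i,n}:=\frac1n\sum_{t=1}^nx_{i,t},\qquad
\mathcal{S}_{n,l}(i):=\sum_{t=(l-1)b_n+1}^{lb_n}x_{i,t},\quad l=1,\dots,\mathcal{N}_n .
\]
In this section the $x_t$ are centered but need not be $k$-wise independent.

\begin{theorem}\label{th:mom}
Let $q\ge1$ and $k\ge Kq\ln(2p)$. Suppose that every family of at most $k$ pairwise non-adjacent block sums $\mathcal{S}_{n,l}$ is independent. Then
\begin{align*}
\E\max_i|\bar x_{i,n}|^q
&\le K_q\,\E\max_i\Big|\frac1n\sum_{l=1}^{\mathcal{N}_n}\varepsilon_l\mathcal{S}_{n,l}(i)\Big|^q\\
&\le K_q\Big(\frac{\ln(2p)}{n}\Big)^{q/2}\E\Big(\max_i\frac1n\sum_{l=1}^{\mathcal{N}_n}\mathcal{S}_{n,l}^2(i)\Big)^{q/2}.
\end{align*}
\end{theorem}

\noindent\textbf{Proof.} Apply Proposition \ref{prop:upper} separately to the odd and the even blocks. By Corollary \ref{cor:symm} and conditional Jensen, each resulting $M$ is at most $K\,\E|\sum_l\varepsilon_l\mathcal{S}_{n,l}|_\infty$. Conditional Jensen also gives $\max_l|\mathcal{S}_{n,l}|_\infty\le\E_\varepsilon|\sum_l\varepsilon_l\mathcal{S}_{n,l}|_\infty$, where $\E_\varepsilon$ averages over the signs. This proves the first inequality. The second is Hoeffding's inequality and a union bound, given the data. \QED

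This is a Nemirovski-type bound \cite{Nem} of the form considered in \cite[Theorem 3.1]{Hill}, with a larger constant and no remainder.

\begin{example}[Nonlinear filters]
Let $x_t=g_t(e_t,\dots,e_{t-b_n})$ be centered, with arbitrary measurable $g_t$ and $2kb_n$-wise independent innovations $e_t$. Pairwise non-adjacent blocks use disjoint sets of at most $2b_n$ innovations each, so Theorem \ref{th:mom} applies.
\end{example}

Theorem \ref{th:main} may also be applied to the multipliers, conditionally on the data.

\begin{corollary}\label{cor:mult}
Let the data be arbitrarily dependent. Let $\{\tilde\varepsilon_l\}$ be $k$-wise independent Rademacher signs, independent of the data, with $k\ge K_\delta\ln(2p)$. Then for every realization of the data
\[
(1-\delta)\,\E_\varepsilon\Big|\sum_l\varepsilon_l\mathcal{S}_{n,l}\Big|_\infty
\le\E_{\tilde\varepsilon}\Big|\sum_l\tilde\varepsilon_l\mathcal{S}_{n,l}\Big|_\infty
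\le K\,\E_\varepsilon\Big|\sum_l\varepsilon_l\mathcal{S}_{n,l}\Big|_\infty .
\]
\end{corollary}

\begin{remark}
Any bound on an expected maximum by a block Rademacher average therefore survives, up to the factor $(1-\delta)^{-1}$, when the signs are generated from $K_\delta\ln(2p)\ln(2\mathcal{N}_n)$ random bits as in \cite{ABI}.
\end{remark}

\subsection{Conclusion}

In dimension $p$, independence among order $\ln p$ blocks at a time is sufficient for symmetrization with a universal constant, and no smaller order is. The hypothesis is exact independence of small groups, so the result complements the bounds of \cite{Hill} for mixing sequences and does not contain them. We have not optimized $K_\delta$, and the proof gives a very large value. We leave open whether the upper factor in Theorem \ref{th:main} can be made $1+\delta$ with $k=K_\delta\ln(2p)$. That would restore the classic constant two in the limit.

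\appendix
\section{Appendix: omitted proofs}

If $M=0$ all variables vanish, so we normalize $M=1$. Put
\[
\mathcal{E}(u):=\sum_t\E|x_t|_\infty\I\{|x_t|_\infty>u\},
\]
which depends only on the marginal laws. We have $\E\max_t|y_t|_\infty\le\E|\sum_t\varepsilon_ty_t|_\infty\le2$, hence $\PP(\max_t|y_t|_\infty\le4)\ge1/2$. On splitting according to which single $y_t$ exceeds $4$ in norm, independence gives $\E\max_t|y_t|_\infty\ge\mathcal{E}(4)/2$. Therefore
\begin{equation}\label{E4}
\mathcal{E}(4)\le4 .
\end{equation}

\subsection*{Reduction to a finite space}

Choose Borel maps $g_t$ sending the uniform law on $[0,1]$ to the law of $x_t$. Given the sample, draw $U_1,\dots,U_n$ independently, with $U_t$ following the conditional law of a uniform $U$ given $g_t(U)=x_t$. Then $x_t=g_t(U_t)$, and the $U_t$ are $k$-wise independent uniforms.

Replace $g_t$ by its averages over the $m$ dyadic intervals of length $1/m$. This preserves the mean, and as $m\to\infty$ it approximates $x_t$ and $y_t$ in $\mathcal{L}_q$ whenever $x_t\in\mathcal{L}_q$. Our constants will not depend on $m$. It is thus enough to prove Propositions \ref{prop:upper} and \ref{prop:lower} (the latter with $\delta/2$ in place of $\delta$) in the following setting.

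Let $\Omega=\{1,\dots,m\}^n$ with $m\ge2$, and let $x_t$ be a function of $\omega_t$. Let $\nu$ be the uniform law on $\Omega$, and $\mu$ a law with the same $k$-dimensional marginals. Write $\mathcal{P}_d$ for the linear span of the functions that depend on at most $d$ coordinates. Then $\mathcal{P}_d\mathcal{P}_{d'}\subset\mathcal{P}_{d+d'}$, and
\begin{equation}\label{match}
\E_\mu f=\E_\nu f\qquad\text{for all }f\in\mathcal{P}_k .
\end{equation}
Until the end of the proof of Proposition \ref{prop:lower}, norms and expectations without the subscript $\mu$ refer to $\nu$.

Enlarge the index set to $I=\{0,\pm1,\dots,\pm p\}$, with $x_{0,t}=0$ and $x_{-i,t}=-x_{i,t}$. Then $Z=\max_{i\in I}S_i$, where $S_i:=\sum_tx_{i,t}$. Let $J\ge1$ be the least integer with $2^{2^J}\ge|I|$, so that $2^J\le5\ln(2p)$.

\subsection*{Three published results}

A nested sequence of partitions $\mathcal{A}_j$ of $I$ is \emph{admissible} if $\mathcal{A}_0=\{I\}$ and $|\mathcal{A}_j|\le2^{2^j}$. Let $A_j(i)$ be the cell containing $i$. For a distance $d$, let $\gamma_a(I,d)$ be the infimum over admissible sequences of $\max_i\sum_{j\ge0}2^{j/a}\operatorname{diam}_dA_j(i)$.

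\medskip\noindent\textbf{Fact 1} (decomposition theorem for random series; \cite{BM}, in the form of \cite[Chapter 11]{Tal}). Let $y_t=(y_{i,t})_{i\in I}$ be independent, and put $M^*=\E\max_i|\sum_t\varepsilon_ty_{i,t}|$. One can write $y_{i,t}=f_{i,t}+g_{i,t}$, with $f_{i,t}$ and $g_{i,t}$ functions of $y_t$, so that
\[
\gamma_2(I,d_2)+\gamma_1(I,d_\infty)\le KM^*,\qquad\E\max_i\sum_t|g_{i,t}|\le KM^* .
\]
Here $d_2(i,i')^2=\sum_t\E(f_{i,t}-f_{i',t})^2$ and $d_\infty(i,i')=\max_t\|f_{i,t}-f_{i',t}\|_\infty$.

\medskip\noindent\textbf{Fact 2} (\cite{PP}). There is a universal $K_1$ with the following property. Let $X$ be finite, and let $X_\rho$ contain each element independently with probability $\rho\in(0,1)$. Let $\Gamma(B)=\max_{w\in\mathcal{W}}\sum_{e\in B}w(e)$, where $\mathcal{W}$ is a finite family of nonnegative functions on $X$. Then there is a family $\mathcal{G}$ of subsets of $X$, with $\sum_{V\in\mathcal{G}}\rho^{|V|}\le1/2$, such that every $B$ with $\Gamma(B)>K_1\E\Gamma(X_\rho)$ contains a member of $\mathcal{G}$.

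\medskip\noindent\textbf{Fact 3} (Bourgain; see \cite[Theorem 10.39]{OD}). On a finite product probability space, the orthogonal projection $f\mapsto f^{\le d}$ onto $\mathcal{P}_d$ satisfies $\|f^{\le d}\|_4\le K^d\|f\|_4$.

\subsection*{Four lemmas}

\begin{lemma}\label{lm:dec}
There are a universal $K_0\ge1$, admissible partitions $\mathcal{A}_0,\dots,\mathcal{A}_J$ ending in singletons, numbers $a_A>0$, and functions $\Delta_{A,t}$ and $h_{i,t}$ of $\omega_t$, such that
\begin{equation}\label{dec}
x_{i,t}=\sum_{j=1}^J\Delta_{A_j(i),t}+h_{i,t}-\E h_{i,t}.
\end{equation}
Cells at different levels are regarded as distinct. Moreover:

\noindent$a.$ For $A\in\mathcal{A}_j$ we have $\E\Delta_{A,t}=0$, $|\Delta_{A,t}|\le2^{-j}a_A$ and $\sum_t\E\Delta_{A,t}^2\le2^{-j}a_A^2$.

\noindent$b.$ $\sum_{j=1}^Ja_{A_j(i)}\le K_0$ for every $i$.

\noindent$c.$ Either $h_{i,t}=0$ or $|h_{i,t}|>2^{-J}$, and $\E\max_i\sum_t|h_{i,t}|\le K_0$.
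\end{lemma}

\noindent\textbf{Proof.} Apply Fact 1, with $M^*\le2$. Subtracting the functions indexed by $0$, we may assume $f_{0,t}=g_{0,t}=0$. Take nearly optimal sequences for $\gamma_2$ and $\gamma_1$, and form their common refinement, delayed by one level. This admissible sequence satisfies
\[
\sum_j\big\{2^{j/2}\operatorname{diam}_{d_2}A_j(i)+2^j\operatorname{diam}_{d_\infty}A_j(i)\big\}\le K .
\]
Replace its $J$th partition by singletons. Pick a point $i_A$ in each cell, with $i_I=0$. For $A\in\mathcal{A}_j$ with parent $A'\in\mathcal{A}_{j-1}$, let $\Delta_{A,t}$ be $f_{i_A,t}-f_{i_{A'},t}$ minus its mean, and set
\[
a_A=2^{j/2}\operatorname{diam}_{d_2}A'+2^{j+1}\operatorname{diam}_{d_\infty}A'+2^{-j}.
\]
Put $h_{i,t}=g_{i,t}\I\{|g_{i,t}|>2^{-J}\}$. The centered versions of $g_{i,t}-h_{i,t}$ are bounded by $2^{1-J}$, and their variances sum to at most $2^{-J}\E\sum_t|g_{i,t}|\le K2^{-J}$. Add them to the last increments $\Delta_{\{i\},t}$, and increase $a_{\{i\}}$ by $2+\sqrt K$. Telescoping gives (\ref{dec}). \QED

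Write $\Delta_A:=\sum_t\Delta_{A,t}$ and $H_i:=\sum_th_{i,t}$. For $\theta\in(0,1)$, draw $\omega$ from $\nu$ and obtain $\omega'$ by resampling each coordinate independently with probability $\theta$. The pair $(\omega,\omega')$ is exchangeable. Define $Tf(\omega):=\E[f(\omega')\mid\omega]$.

\begin{lemma}\label{lm:mom}
Let $A\in\mathcal{A}_j$, $j\ge1$, and $q\ge2^{j+1}$. Then $\nu(|\Delta_A|>ua_A)\le2e^{2^j(1-u)}$ for $u>0$, and
\[
\|\Delta_A\|_q\le\frac{q}{2^j}\,a_A,\qquad
\|\Delta_A(\omega)-\Delta_A(\omega')\|_q\le\frac{2}{\ln(1/\theta)}\,\frac{q}{2^j}\,a_A .
\]
\end{lemma}

\noindent\textbf{Proof.} Bennett's bound states that a sum $X$ of independent centered terms, bounded by $b$ and of total variance $v$, satisfies $\ln\E e^{\pm\beta X}\le vb^{-2}(e^{\beta b}-1-\beta b)$ for $\beta>0$.

Use it for $X=2^j\Delta_A/a_A$, with $b=1$, $v\le2^j$ and $\beta=1$. Use it also for $X=2^j\{\Delta_A(\omega)-\Delta_A(\omega')\}/a_A$, with $b=2$, $v\le2\theta2^j$ and $\beta=\frac12\ln(1/\theta)$. In both cases $\E e^{\pm\beta X}\le e^{2^j}$. This gives the tail bound, and also $\E|\beta X|^q\le(q/e)^q\,2e^{2^j}\le q^q$. \QED

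\begin{lemma}\label{lm:smooth}
There is $s=s(\theta)\ge4$ such that, for $0\le w\le1$, $d\ge1$ and any function $Q$, the polynomial $P=(Tw)^{\le d}$ satisfies
\[
\|P\|_2\le1,\qquad\|(P-Tw)Q\|_2\le e^{-\theta d/2}\|Q\|_s .
\]
\end{lemma}

\noindent\textbf{Proof.} The operator $T$ multiplies the degree $l$ part of the Hoeffding decomposition by $(1-\theta)^l$. Thus $\|P\|_2\le1$ and $\|P-Tw\|_2\le e^{-\theta d}$. Fact 3 gives $\|P-Tw\|_4\le(K+1)^d$.

Choose $\sigma\in(0,1)$ so small that $e^{-\theta(1-\sigma)}(K+1)^\sigma\le e^{-\theta/2}$, and put $1/q=(1-\sigma)/2+\sigma/4$. Interpolation gives $\|P-Tw\|_q\le e^{-\theta d/2}$. Now use H\"older's inequality with $s=4/\sigma$. \QED

\begin{lemma}\label{lm:sparse}
Let $N_i:=\sum_t\I\{h_{i,t}\ne0\}$ and $D_i:=3^r\binom{N_i}{r}\in\mathcal{P}_r$, where $r\ge1$. For every $\Phi:\mathbb{R}\to[0,1]$ there is $\tilde\phi\in\mathcal{P}_r$ with $|\tilde\phi-\Phi(H_i)|\le D_i$ everywhere on $\Omega$. Moreover, $\|D_i\|_q\le4^{-r}\exp(13^qK_02^J)$ for $q\ge1$.
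\end{lemma}

\noindent\textbf{Proof.} For $V\subset\{1,\dots,n\}$ let
\[
\phi_V=\sum_{W\subset V}(-1)^{|V\setminus W|}\Phi\Big(\sum_{t\in W}h_{i,t}\Big).
\]
This function depends only on the coordinates in $V$, is bounded by $2^{|V|}$, and vanishes if $h_{i,t}=0$ for some $t\in V$. M\"obius inversion gives $\Phi(H_i)=\sum_V\phi_V$.

Set $\tilde\phi=\sum_{|V|<r}\phi_V$. There is no error when $N_i<r$. When $N_i\ge r$ we have $\binom{N_i}{l}\le\binom{N_i}{r}\binom rl$ for $l<r$, so the error is at most $1+\sum_{l<r}2^l\binom{N_i}{l}\le D_i$.

Finally, $12^r\binom{N_i}{r}\le13^{N_i}$ and $\E13^{qN_i}\le\exp(13^q\E N_i)$, while $\E N_i\le K_02^J$ by Lemma \ref{lm:dec}.$c$. \QED

\subsection*{Proofs of the main results}

\noindent\textbf{Proof of Proposition \ref{prop:upper}.} Let $\bar q=\lceil q\rceil$ and $W=\max_{j\ge1}\max_{A\in\mathcal{A}_j}|\Delta_A|/a_A$. Lemma \ref{lm:dec} gives
\begin{equation}\label{split}
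Z\le K_0W+K_0+\max_i\sum_t|h_{i,t}|,\qquad|h_{i,t}|\le|x_t|_\infty+2K_0 .
\end{equation}

\emph{The chain.} If $k\ge2\bar q2^J$, then (\ref{match}) applies to $\Delta_A^{2\bar q2^j}$. By Lemma \ref{lm:mom}, for $u\ge8\bar q$,
\[
\mu(W>u)\le\sum_{j\ge1}2^{2^j}(2\bar q/u)^{2\bar q2^j}\le2(4\bar q/u)^{4\bar q}.
\]
Hence $\E_\mu W^q\le K_q$.

\emph{Large observations.} Let $B_t=\{|x_t|_\infty>8\}$, $N=\sum_t\I_{B_t}$ and $G=\sum_t|x_t|_\infty\I_{B_t}$. By (\ref{E4}), $\E_\mu N\le1/2$. Given $\omega_t$, the count $N-\I_{B_t}$ has factorial moments at most one up to order $k-1$. Since $G^q\le N^{q-1}\sum_t|x_t|_\infty^q\I_{B_t}$,
\[
\E_\mu G^q\le K_q\sum_t\E_\mu|x_t|_\infty^q\I_{B_t}\le2K_q\,\E_\mu\max_t|x_t|_\infty^q .
\]
The last step uses pairwise independence and the pointwise bound
\[
\max_t|x_t|_\infty^q\ge\sum_t|x_t|_\infty^q\I_{B_t}\Big(1-\sum_{t'\ne t}\I_{B_{t'}}\Big).
\]

\emph{The sparse part.} For $B\subset X:=\{1,\dots,n\}\times\{1,\dots,m\}$ put
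\[
\Gamma(B)=\max_i\sum_t\max\{|h_{i,t}(v)|:(t,v)\in B\},
\]
where an empty maximum is zero. This has the form required in Fact 2: use one weight function for each $i$ and each choice of one point in every row $t$.

We claim that $\E\Gamma(X_{1/m})\le K_0$. Fix all rows but one. Let $\Gamma_0$ be the value of $\Gamma$ when that row is empty, and $\Gamma_v\ge\Gamma_0$ its value when the row is $\{v\}$. For a general row, $\Gamma\le\Gamma_0+\sum_{v\in\text{row}}(\Gamma_v-\Gamma_0)$. Under $X_{1/m}$ the right side has mean $m^{-1}\sum_v\Gamma_v$. So replacing the row by one uniform point does not decrease $\E\Gamma$. Doing so for every row gives $\E\Gamma(X_{1/m})\le\E\max_i\sum_t|h_{i,t}|\le K_0$.

Let $\mathcal{G}$ be the family from Fact 2, and put $k_0=K_1K_02^J+1$. Let $Y(\omega)$ be the largest number of disjoint members of $\mathcal{G}$, each of size at most $k_0$, contained in $\{(t,\omega_t):1\le t\le n\}$. If $lk_0\le k$, then $k$-wise independence gives
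\[
\E_\mu\binom Yl\le\frac1{l!}\Big(\sum_{V\in\mathcal{G}}m^{-|V|}\Big)^l\le\frac1{l!}.
\]
Thus $\E_\mu Y^q\le K_q$ when $k\ge\bar qk_0$.

Fix $\omega$ and $i$, and consider the times $t$ with $h_{i,t}\ne0$ and $|x_t|_\infty\le8$. Collect them into groups, closing a group as soon as its total $\sum|h_{i,t}|$ exceeds $K_1K_0$. A closed group has at most $k_0$ members, by Lemma \ref{lm:dec}.$c$, and total at most $K_1K_0+8+2K_0$. Its points $(t,\omega_t)$ contain a member of $\mathcal{G}$, so there are at most $Y$ closed groups. At the times with $|x_t|_\infty>8$ we have $|h_{i,t}|\le K|x_t|_\infty$. Therefore
\[
\max_i\sum_t|h_{i,t}|\le K(1+Y+G).
\]

Together with (\ref{split}), these bounds prove the first claim. For $q=1$, add that $\E_\mu\max_t|x_t|_\infty\le4+\mathcal{E}(4)\le8$. \QED

\noindent\textbf{Proof of Proposition \ref{prop:lower}.} Fix $\alpha\in(0,1/10]$ and $z\in\mathbb{R}$. We show that if $k\ge K_\alpha2^J$, then
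\begin{equation}\label{goal}
\mu(Z\le z-6K_0\alpha)\le\nu(Z\le z)+20\alpha .
\end{equation}
The proposition follows with $\alpha=\delta/(20K_0)$.

Put $L=6\alpha^{-2}$, choose an integer $\kappa\ge1$ with $L2^{-\kappa}\le\alpha$, and set $\theta=e^{-4\kappa/\alpha}\le\alpha^2$. Let $s=s(\theta)$ be as in Lemma \ref{lm:smooth}. These constants depend only on $\alpha$.

\medskip\emph{Step 1: a tree of claims.} A \emph{node} of level $j\in\{1,\dots,J\}$ is a tuple $\tau=(A,v_1,\dots,v_j)$, with $A\in\mathcal{A}_j$ and integers $|v_l|\le\alpha^{-2}+1$. It represents the claim that $\Delta_A$ is close to $\alpha a_Av_j$. Its ancestors, which include $\tau$ itself, are obtained by passing to the cell containing $A$ at a level $l\le j$ and keeping $v_1,\dots,v_l$.

There are at most $2^{2^j}(3\alpha^{-2})^j\le L^{2^j}$ nodes of level $j$. The nodes $\lambda=(\{i\},v_1,\dots,v_J)$ of level $J$ are the \emph{leaves}. With $\Lambda:=L^{2^J}$, there are at most $\Lambda$ leaves and at most $\Lambda^2$ nodes in all.

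Call a point of $\Omega$ \emph{regular} if $|\Delta_A|\le a_A/\alpha$ for all $A$. By Lemma \ref{lm:mom}, the irregular points have $\nu$-measure at most $\sum_{j\ge1}2(2e^{1-1/\alpha})^{2^j}\le\alpha$. To a regular point assign the leaf in which $i$ is the first index maximizing $S_i$, and
\[
v_j=\big\lfloor\Delta_{A_j(i)}/(\alpha a_{A_j(i)})\big\rfloor .
\]
Let $w_\lambda$ be the indicator that a point is regular and is assigned $\lambda$. Let $w_\tau$ be the sum of $w_\lambda$ over the leaves descending from $\tau$.

Say that $\tau=(A,v_1,\dots,v_j)$ is \emph{false} at $\omega$ if $|\Delta_A(\omega)-\alpha a_Av_j|>4\alpha a_A$. In that case $|\chi_\tau(\omega)|\ge1$, where
\[
\chi_\tau:=\Big(\frac{\Delta_A-\alpha a_Av_j}{4\alpha a_A}\Big)^{\kappa2^j}\in\mathcal{P}_{\kappa2^j}.
\]
If $w_\tau(\omega')=1$, then $|\Delta_A(\omega')-\alpha a_Av_j|\le\alpha a_A$. Lemma \ref{lm:mom} and the choice of $\theta$ give $\|\Delta_A(\omega)-\Delta_A(\omega')\|_{2\kappa2^j}\le\alpha a_A$. Since $0\le Tw_\tau\le1$, it follows that
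\begin{equation}\label{false}
\|(Tw_\tau)\chi_\tau\|_2\le\big(\E[w_\tau(\omega')\chi_\tau(\omega)^2]\big)^{1/2}\le2^{-\kappa2^j}.
\end{equation}
Lemma \ref{lm:mom} also gives the crude bound
\begin{equation}\label{crude}
\|\chi_\tau\|_{2s}\le\Big(\frac{2s\kappa+2/\alpha}{4\alpha}\Big)^{\kappa2^j}\le e^{K_22^J},
\end{equation}
where $K_2>0$ depends only on $\alpha$.

\medskip\emph{Step 2: checking the sparse part.} For a leaf $\lambda=(\{i\},v_1,\dots,v_J)$ define
\[
\phi_\lambda:=\I\Big\{\sum_{j=1}^J\alpha a_{A_j(i)}v_j+H_i-\E H_i>z-2K_0\alpha\Big\}.
\]
By (\ref{dec}) and Lemma \ref{lm:dec}.$b$,
\begin{equation}\label{cert}
\phi_\lambda(\omega)=1\text{ and no ancestor of }\lambda\text{ is false at }\omega
\ \Longrightarrow\ Z(\omega)>z-6K_0\alpha .
\end{equation}

Put $F:=\sum_\lambda(Tw_\lambda)\phi_\lambda$, which takes values in $[0,1]$. Its mean is the probability that $\omega'$ is regular and that the leaf $\lambda$ assigned to $\omega'$ has $\phi_\lambda(\omega)=1$. This occurs whenever $\omega'$ is regular, $Z(\omega')>z$, and $|H_i(\omega)-H_i(\omega')|\le K_0\alpha$, where $i$ is the first maximizer at $\omega'$.

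Given $\omega'$, each coordinate of $\omega$ is resampled with probability $\theta$. Lemma \ref{lm:dec}.$c$ therefore gives $\E|H_i(\omega)-H_i(\omega')|\le2K_0\theta$ for this random index $i$. By Markov's inequality the third condition fails with probability at most $2\alpha$. Hence
\begin{equation}\label{F}
\|1-F\|_2^2\le1-\E F\le\nu(Z\le z)+3\alpha .
\end{equation}

\medskip\emph{Step 3: passing to polynomials.} Let $\zeta=\alpha\Lambda^{-3}e^{-K_22^J}$, so that $\ln(1/\zeta)\le K_\alpha2^J$. By Lemma \ref{lm:sparse} we may choose integers $r,d\le K_\alpha2^J$ with
\[
\max_i\|D_i\|_{2s}\le\zeta,\qquad e^{-\theta d/2}\le\zeta .
\]
Assume from now on that $k\ge2(d+r+\kappa2^J)$.

Let $P_\lambda=(Tw_\lambda)^{\le d}$. Let $\tilde\phi_\lambda\in\mathcal{P}_r$ approximate $\phi_\lambda$ as in Lemma \ref{lm:sparse}, and write $D_\lambda$ for the corresponding $D_i$. Then $\|\tilde\phi_\lambda\|_{2s}\le2$. For any function $Q$, Lemma \ref{lm:smooth} and H\"older's inequality give
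\begin{equation}\label{approx}
\big\|\{P_\lambda\tilde\phi_\lambda-(Tw_\lambda)\phi_\lambda\}Q\big\|_2
\le\|(P_\lambda-Tw_\lambda)\tilde\phi_\lambda Q\|_2+\|D_\lambda Q\|_2\le3\zeta\|Q\|_{2s}.
\end{equation}

Define $R:=\sum_\lambda P_\lambda\tilde\phi_\lambda\in\mathcal{P}_{d+r}$, and let $R_\tau$ be the same sum over the leaves descending from $\tau$. Taking $Q=1$ in (\ref{approx}) gives $\|R-F\|_2\le3\alpha$. By (\ref{match}) and (\ref{F}),
\begin{equation}\label{R}
\E_\mu(1-R)^2=\|1-R\|_2^2\le\nu(Z\le z)+10\alpha .
\end{equation}

Next take $Q=\chi_\tau$. The sum of $(Tw_\lambda)\phi_\lambda$ over the leaves descending from $\tau$ lies between $0$ and $Tw_\tau$. So (\ref{match}), (\ref{false}), (\ref{crude}) and (\ref{approx}) give, for $\tau$ of level $j$,
\[
\E_\mu|R_\tau|\I\{\tau\text{ is false}\}\le\big(\E_\mu R_\tau^2\chi_\tau^2\big)^{1/2}=\|R_\tau\chi_\tau\|_2\le2^{-\kappa2^j}+3\alpha\Lambda^{-2}.
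\]
Summing over all nodes,
\begin{equation}\label{sum1}
\sum_\tau\E_\mu|R_\tau|\I\{\tau\text{ is false}\}\le\sum_{j\ge1}(L2^{-\kappa})^{2^j}+3\alpha\le4\alpha .
\end{equation}
By Cauchy--Schwarz and (\ref{match}), we also have
\begin{equation}\label{sum2}
\sum_\lambda\E_\mu|P_\lambda|D_\lambda\le\sum_\lambda\|P_\lambda\|_2\|D_\lambda\|_2\le\Lambda\zeta\le\alpha .
\end{equation}

\medskip\emph{Step 4: the polynomial nearly vanishes when $Z$ is small.} Let $E=\{Z\le z-6K_0\alpha\}$ and fix $\omega\in E$. Group the leaves that have a false ancestor by their false ancestor of least level. The group of a node $\tau$ consists of \emph{all} leaves descending from $\tau$, so it contributes exactly $R_\tau(\omega)$ to $R(\omega)$. Each remaining leaf has $\phi_\lambda(\omega)=0$ by (\ref{cert}), hence $|\tilde\phi_\lambda(\omega)|\le D_\lambda(\omega)$. Thus
\[
|R|\I_E\le\sum_\tau|R_\tau|\I\{\tau\text{ is false}\}+\sum_\lambda|P_\lambda|D_\lambda .
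\]
By (\ref{sum1}) and (\ref{sum2}), $\E_\mu|R|\I_E\le5\alpha$. Finally, $1\le(1-R)^2+2|R|$, so
\[
\mu(E)\le\E_\mu(1-R)^2+2\E_\mu|R|\I_E\le\nu(Z\le z)+20\alpha
\]
by (\ref{R}). This is (\ref{goal}). \QED

\noindent\textbf{Proof of Theorem \ref{th:main}.} We return to the notation of Section \ref{sec:symm}, with $M=1$. The upper bound is Proposition \ref{prop:upper}. For the lower bound we first compare the tails beyond $u^3$, where $u\ge4$.

Let $V=\sum_ty_t\I\{|y_t|_\infty\le u\}$. By (\ref{E4}), $\E|V|_\infty\le5$. Proposition \ref{prop:upper} with $q=2$, applied to the centered summands of $V$, gives $\E|V|_\infty^2\le Ku^2$. Consequently
\begin{equation}\label{tail1}
\E(Z^\circ-u^3)_+\le\mathcal{E}(u)+u^{-3}\E|V|_\infty^2\le\mathcal{E}(u)+K/u .
\end{equation}

Now let $B_t=\{|x_t|_\infty>u^4\}$ and $N=\sum_t\I_{B_t}$, so that $\E N\le4u^{-4}$. Pairwise independence and Jensen's inequality give $\E[Z\mid x_t]\ge|x_t|_\infty$. Hence
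\[
\mathcal{E}(u^4)\le\E NZ\le\E Z\I\{N\ge1\}+\sum_{t<t'}\E Z\I_{B_t}\I_{B_{t'}} .
\]
Given $(x_t,x_{t'})$, the other summands are $(k-2)$-wise independent with unchanged marginals. Their fully independent version has a sum of expected norm at most one. Proposition \ref{prop:upper} thus gives $\E[Z\mid x_t,x_{t'}]\le|x_t|_\infty+|x_{t'}|_\infty+K$. The last sum in the display is therefore at most $\mathcal{E}(u^4)\E N+K(\E N)^2\le Ku^{-4}$, and
\begin{equation}\label{tail2}
\E(Z-u^3)_+\ge\E Z\I\{N\ge1\}-u^3\E N\ge\mathcal{E}(u^4)-K/u .
\end{equation}

Fix $\alpha\in(0,1)$. Take $u_0=\max(4,K/\alpha)$, with $K$ the larger of the constants in (\ref{tail1}) and (\ref{tail2}), and put $u_{l+1}=u_l^4$. By (\ref{E4}) there is $l\le4/\alpha$ with $\mathcal{E}(u_l)-\mathcal{E}(u_{l+1})\le\alpha$. For $u=u_l$ we obtain
\[
\E(Z-u^3)_+\ge\E(Z^\circ-u^3)_+-3\alpha .
\]
This $u$ is bounded in terms of $\alpha$ alone. So if $k\ge K_\alpha\ln(2p)$, we may use Proposition \ref{prop:lower} with accuracy $\alpha/u^3$. Integrating it over $[0,u^3]$ gives $\E\min(Z,u^3)\ge\E\min(Z^\circ,u^3)-2\alpha$. Adding the two inequalities gives $\E Z\ge1-5\alpha$. Take $\alpha=\delta/5$. \QED

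\noindent\textbf{Proof of Proposition \ref{prop:sharp}.} Suppose $n\ge k$ and $(en/k)^k\le2^s$. Then $\sum_{l<k}\binom{n-1}{l}<2^s$, so the greedy Gilbert--Varshamov construction gives $b_1,\dots,b_n\in\mathbb{F}_2^s$, any $k$ of which are linearly independent. For $U$ uniform on $\mathbb{F}_2^s$, the signs $\xi_t=(-1)^{\langle b_t,U\rangle}$ are $k$-wise independent and uniform. The vector $\xi$ takes values in a set $\mathcal{C}$ of at most $2^s$ points.

Given $\mathcal{D}\subset\{-1,1\}^n$ with $|\mathcal{D}|\le p$, let $x_t=(\sigma_t\xi_t)_{\sigma\in\mathcal{D}}$, repeating coordinates to reach dimension $p$. The products $\varepsilon_t\xi_t$ are iid signs, so
\[
\E Z^*=M=\E\max_{\sigma\in\mathcal{D}}|\langle\sigma,\varepsilon\rangle| .
\]

\noindent\textbf{Claim (a).} Take $s=\lfloor\log_2p\rfloor$, $n=\lfloor ke^{\lambda-1}/2\rfloor$ and $\mathcal{D}=\mathcal{C}$. Then $Z=n$ surely, while $\E Z^*\le\sqrt{2n\ln(2p)}$. The ratio is at least $c\sqrt{e^\lambda/\lambda}\ge ce^{\lambda/3}$.

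\medskip\noindent\textbf{Claim (b).} Take $n=\lfloor\log_2p\rfloor$, which lies between $\lambda k$ and $2\lambda k$, and $s=\lceil k\log_2(en/k)\rceil\le Kk\ln\lambda$. Let $\mathcal{D}$ consist of all $\sigma\in\{-1,1\}^n$ with
\[
\max_{\sigma'\in\mathcal{C}}|\langle\sigma,\sigma'\rangle|\le\sqrt{2n(s+2)\ln2}.
\]
By Hoeffding's inequality and a union bound, $\mathcal{D}$ contains at least half of the cube. Thus $\E Z^*\ge n\,\PP(\varepsilon\in\mathcal{D})\ge n/2$, while $Z\le K\sqrt{nk\ln\lambda}$ surely. The ratio is at least $c\sqrt{\lambda/\ln\lambda}$. \QED

\end{document}
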